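# Yau's Affine Normal Descent: Short Proofs from One Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the main results of Niu, Sheshmani and Yau on affine normal descent (YAND): agreement of the analytic and slice-centroid directions, exactness on convex quadratics, global, linear and quadratic convergence, and invariance under affine scaling. We normalize the affine normal to have slope $-1$ and use only the linear system that it solves. The slice-centroid theorem then follows from the divergence of one explicit vector field, with no graph representation, boundary perturbation or spherical moments. Affine invariance follows from the chain rule. The global and local convergence results each follow from one estimate for the slope along the search ray.

## 1. Introduction

The affine normal of a level set is a search direction that does not depend on a choice of Euclidean metric. Cheng, Cheng and Yau [2] proposed it for minimizing a function $f:\mathbb R^{n+1}\to\mathbb R$, and Niu, Sheshmani and Yau [7, 8] developed it into the line-search method YAND. Their main result is spread over several numbered theorems and has four parts:

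- The derivative formula for the direction agrees with its construction from centroids of slices.
- On strictly convex quadratics, it is the Newton direction.
- The method converges globally when the directions are bounded, linearly under the Polyak–Łojasiewicz (PL) inequality, and quadratically near a nondegenerate minimizer.
- The method is unaffected by affine scaling.

The existing proofs use local graphs, perturbed spheres, block inversion and equi-affine volume forms. This suggests a question:

*Can all four parts be read directly from the linear equations that define the direction?*

We show that they can. Table 1 compares the arguments.

| Result | Earlier argument | Argument here |
|---|---|---|
| Slice centroids (Theorem 2.1) | Implicit graph, rescaling, radial boundary expansion, fourth spherical moments, third-order implicit differentiation [8, §2.2] | One divergence |
| Newton direction (Corollary 3.2) | Affine normals of ellipsoids, or a block inverse [8, §3] | One subtraction |
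| Global and linear convergence (Theorem 5.1) | Three lemmas, five theorems and a corollary [7, §7] | One slope inequality |
| Quadratic convergence (Theorem 5.3) | A sketched expansion and a hypothesis on the steps [7, §7] | One slope expansion, which also verifies that hypothesis |
| Affine scaling (Theorem 6.1) | Uniqueness of the equi-affine normal, a factorization of the map, separate line-search arguments [7, §9] | The chain rule |

*Table 1. Ingredients of the proofs.*

The centroid description goes back to Blaschke [1]; see also Leichtweiß [6] and Klartag [5, Lemma 4.1]. The closest earlier proof is that of [8, Theorem 2.2]. A tangent linear system for the direction appears in [9, §3.4], where it is used for computation. The splitting of the affine normal into a Newton part and a tangential part is contained in formulas of Hao and Shima [4] and Fox [3, (2.20)], and Fox also treats affine equivariance. A slope-based parameterization of the ray, and a rescaled first trial step near the minimizer, are used in [8]. The line-search estimates are the classical ones of Armijo, Wolfe and Zoutendijk [10, Chapter 3] and Polyak [11].

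The contributions of this paper are the following.

- We prove the slice-centroid theorem without determining the boundary or the volume of a slice. Integrating against an affine vector field is a familiar device from Rellich–Pohozaev identities, but we know of no earlier use of it for this theorem.
- We reduce the remaining parts to a few lines each. Here the ingredients are known, and the gain lies in the steps removed.

No result of [7, 8] is used in the proofs. Three statements of the first version [7] need correction. Two of them, on descent orientation and on distant parts of slices, are corrected in the revision [8], and we prove the corrected forms. The third concerns the first Armijo trial (Remark 5.2). Our comparison of proofs uses [8] for its Sections 2–4 and [7] for the later sections.

Section 2 treats the two constructions of the direction, and Section 3 compares it with Newton's. Section 4 describes the algorithm. Sections 5 and 6 prove convergence and affine invariance.

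## 2. Affine normal direction

### 2.1. The derivative formula as a linear system

Let $f$ be $C^3$ near $x$, and write
$$g=\nabla f(x),\qquad H=\nabla^2f(x),\qquad V=g^\perp .$$
For $v\in V$, define symmetric operators $A$ and $C_v$ on $V$ by
$$\langle Au,w\rangle=\langle Hu,w\rangle,\qquad \langle C_vu,w\rangle=D^3f(x)[u,w,v].$$
Call $x$ *admissible* if $g\ne0$ and $A$ is invertible. At such a point, define $a\in V$ by
$$\langle a,v\rangle=\frac{\operatorname{tr}(A^{-1}C_v)}{n+2}.$$

Take an orthonormal frame with last vector $g/\|g\|$, and put $h=(f_{n+1,i})_{i\le n}$. In this frame $a_i=f^{pq}f_{pqi}/(n+2)$, where $(f^{pq})=A^{-1}$. The analytic affine normal of [2] and [7, 8, (2.1)] is therefore
$$d_{\rm AN}=\bigl(A^{-1}(h-\|g\|a),\,-1\bigr).\tag{2.1}$$
The tangential part of $Hd_{\rm AN}$ is $(h-\|g\|a)-h=-\|g\|a$. Hence $p:=d_{\rm AN}/\|g\|$ satisfies
$$\boxed{\ \langle g,p\rangle=-1,\qquad \langle Hp,v\rangle=-\langle a,v\rangle\quad(v\in V).\ }\tag{2.2}$$
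This system determines $p$, because the difference of two solutions lies in $\ker A$.

The first equation shows that a multiple $c\,d_{\rm AN}$ is a strict descent direction exactly when $c>0$, whatever the signature of $A$. This is [8, Theorem 4.1], which replaces the ellipticity criterion of [7].

### 2.2. Equivalence with the slice-centroid formula

For $\delta>0$, consider the slice
$$S_\delta=\{y:\ \langle g,y-x\rangle=-\delta,\ \ f(y)\le f(x)\}.$$
The slices *shrink to $x$* if each neighborhood of $x$ contains $S_\delta$ for all small $\delta$.

**Theorem 2.1 (Slice centroids).** *Let $f$ be $C^3$ near $x$, with $g\neq0$ and $A\succ0$, and suppose that the slices shrink to $x$. For small $\delta$, the slice $S_\delta$ is a convex body in its hyperplane, and its centroid $G(\delta)$ satisfies*
$$\lim_{\delta\downarrow0}\frac{G(\delta)-x}{\delta}=\frac{d_{\rm AN}}{\|g\|}.$$

*Proof.* Write the points of the hyperplane as $x+\delta p+u$ with $u\in V$, and set
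$$F_\delta(u)=f(x+\delta p+u)-f(x).$$
We must show that the mean $\bar u$ of $u$ over the slice is $o(\delta)$.

**Step 1 (Size of the slice).** Choose $m>0$ and a closed ball $D\subset V$ about $0$ on which $\nabla^2F_\delta\succeq mI$ for all small $\delta\ge0$. Since the slices shrink to $x$, for small $\delta>0$ the slice corresponds to the compact convex set $K=\{u\in D:F_\delta(u)\le0\}$. As $F_0(0)=0$ and $\nabla F_0(0)=0$,
$$F_\delta(u)\ge F_0(u)-O(\delta)\ge\tfrac m2\|u\|^2-O(\delta)\qquad(u\in D).$$
Thus $\|u\|^2=O(\delta)$ on $K$. In particular, $K$ misses $\partial D$, so $F_\delta=0$ on $\partial K$. The interior of $K$ is nonempty because $F_\delta(0)=-\delta+O(\delta^2)<0$.

**Step 2 (One divergence).** Fix $v\in V$ and put
$$b=\langle a,v\rangle,\qquad M=\tfrac12\bigl(bI-A^{-1}C_v\bigr).$$
Then $\operatorname{tr}M=\frac12(nb-(n+2)b)=-b$. Expand $f$ and $\nabla f$ to second order at $x$, and use (2.2). Uniformly on $K$, we have $\nabla F_\delta=Au+O(\delta)$ and
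$$\begin{aligned}
\partial_vF_\delta&=\langle Au,v\rangle-b\delta+\tfrac12\langle C_vu,u\rangle+o(\delta),\\
\langle\nabla F_\delta,Mu\rangle&=\tfrac b2\langle Au,u\rangle-\tfrac12\langle C_vu,u\rangle+o(\delta),\\
F_\delta\operatorname{tr}M&=b\delta-\tfrac b2\langle Au,u\rangle+o(\delta).
\end{aligned}$$
Adding the three lines gives
$$\operatorname{div}\bigl(F_\delta(u)\,(v+Mu)\bigr)=\langle Au,v\rangle+o(\delta).\tag{2.3}$$
The vector field vanishes on $\partial K$. Its divergence therefore has integral zero over $K$, as one sees by integrating each partial derivative along the chords parallel to its axis. Averaging (2.3) gives $\langle A\bar u,v\rangle=o(\delta)$. Since $v$ is arbitrary and $A$ is invertible, $\bar u=o(\delta)$. ∎

### 2.3. Role of localization

**Remark 2.2 (Distant parts of a slice).** The shrinking hypothesis, added in [8], cannot be omitted. For $f(x_1,x_2)=x_2+x_1^2(x_1-1)^2$ at the origin we have $A=2$, but symmetry gives $G(\delta)=(\frac12,-\delta)$.

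Without this hypothesis, the proof applies unchanged to the local slice $x+\delta p+K$. The hypothesis is automatic when $\{f\le f(x)\}$ is convex. In that case $S_\delta$ is convex, contains $x+\delta p$ and misses $x+\delta p+\partial D$, so it equals the local slice.

## 3. Affine normal and Newton directions

When $g\ne0$ and $H\succ0$, write
$$d_{\rm N}=-H^{-1}g,\qquad \lambda^2=\langle g,H^{-1}g\rangle$$
for the Newton step and the squared Newton decrement.

**Lemma 3.1 (Difference from the Newton step).** *If $g\ne0$ and $H\succ0$, then*
$$\lambda^2p=d_{\rm N}-\lambda^2A^{-1}a.\tag{3.1}$$

*Proof.* Put $w=\lambda^2p-d_{\rm N}$. By (2.2), $\langle g,w\rangle=0$, and $\langle Hw,v\rangle=-\lambda^2\langle a,v\rangle$ for $v\in V$. Thus $w\in V$ and $Aw=-\lambda^2a$. ∎

**Corollary 3.2 (Strictly convex quadratics).** *Let $f$ be a strictly convex quadratic with minimizer $x^\star$. At every $x\ne x^\star$, the vector $d_{\rm AN}$ is a positive multiple of $d_{\rm N}$, and exact line search along it reaches $x^\star$ in one step.*

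*Proof.* Here $a=0$, so $\lambda^2p=d_{\rm N}=x^\star-x$. ∎

## 4. The YAND iteration

Write $g_k=\nabla f(x_k)$. The method stops if $g_k=0$. Otherwise it sets
$$x_{k+1}=x_k+t_kp_k,$$
where $p_k$ solves (2.2) if $x_k$ is admissible, and $p_k=-g_k/\|g_k\|^2$ if it is not. In the notation of [7, 8], the direction is $d_k=\|g_k\|p_k$ and the step size is $\alpha_k=t_k/\|g_k\|$.

The *line function* $\varphi(t)=f(x_k+tp_k)$ has $\varphi'(0)=-1$. The step $t_k>0$ is chosen by one of three rules.

- **Exact:** $t_k$ minimizes $\varphi$ on $[0,\infty)$.
- **Strong Wolfe:** $\varphi(t_k)\le\varphi(0)-c_1t_k$ and $|\varphi'(t_k)|\le c_2$, where $0<c_1<c_2<1$.
- **Armijo:** $t_k$ is the first of $\bar t_k,\beta\bar t_k,\beta^2\bar t_k,\dots$ with $\varphi(t)\le\varphi(0)-\sigma t$. Here $0<\sigma<1$, $\frac12\le\beta<1$, and $\bar t_k=\bar\alpha_k\|g_k\|>0$ is the first trial.

The global theory of [7, 8] assumes that the tangential part of $d_k$ has norm at most a constant $T$ (their Assumption 7.1). Equivalently,
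$$\|g_k\|^2\|p_k\|^2\le1+T^2\qquad\text{for all }k.\tag{4.1}$$

## 5. Convergence analysis

We assume throughout that the method does not stop at a stationary point after finitely many steps.

### 5.1. Global and linear convergence

**Theorem 5.1 (Global rates).** *Let $\nabla f$ be $L$-Lipschitz, let $f^\star=\inf f>-\infty$, and assume (4.1). For the Armijo rule, assume $\inf_k\bar\alpha_k>0$ and put $\omega=\inf_k\bar\alpha_k/\|g_k\|$. Set $\Lambda=L(1+T^2)$, $\Delta_k=f(x_k)-f^\star$ and*
$$\eta=\begin{cases}1/(2\Lambda)&\text{(exact)},\\ c_1(1-c_2)/\Lambda&\text{(strong Wolfe)},\\ \sigma\min\{(1-\sigma)/\Lambda,\ \omega\}&\text{(Armijo)}.\end{cases}$$
*Then $\eta>0$, and the following hold.*

*(i) The values $f(x_k)$ decrease strictly and converge, and $\sum_k\|g_k\|^2\le\Delta_0/\eta$. Hence $g_k\to0$, every cluster point is stationary, and $\min_{k<N}\|g_k\|\le\sqrt{\Delta_0/(\eta N)}$.*

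*(ii) If the PL inequality $\|\nabla f\|^2\ge2\mu(f-f^\star)$ holds with $\mu>0$, then*
$$\Delta_{k+1}\le(1-2\mu\eta)\Delta_k,\qquad \|g_k\|^2\le2L(1-2\mu\eta)^k\Delta_0 .$$

*(iii) If $f$ is $\mu$-strongly convex with minimizer $x^\star$, then (ii) applies and $\|x_k-x^\star\|^2\le\frac2\mu(1-2\mu\eta)^k\Delta_0$.*

*Proof.* **Step 1 (Decrease in one step).** Put $\theta=\|g_k\|^2/\Lambda$. By (4.1), $L\|p_k\|^2\le1/\theta$. So for $t\ge0$,
$$\varphi'(t)\le-1+\frac t\theta,\qquad\text{and hence}\qquad\varphi(t)\le\varphi(0)-t+\frac{t^2}{2\theta}.$$
An exact step decreases $f$ by at least $\theta/2$, by comparison with $t=\theta$. A Wolfe step has $\varphi'(t_k)\ge-c_2$, so $t_k\ge(1-c_2)\theta$. The Armijo test accepts every $t\le2(1-\sigma)\theta$, so $t_k\ge\min\{\bar t_k,(1-\sigma)\theta\}$ because $\beta\ge\frac12$. In each case,
$$\Delta_k-\Delta_{k+1}\ge\eta\|g_k\|^2.\tag{5.1}$$

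**Step 2 (Consequences).** From $f^\star\le f(x_k-g_k/L)\le f(x_k)-\|g_k\|^2/(2L)$ we get $\|g_k\|^2\le2L\Delta_k\le2L\Delta_0$. Thus $\omega>0$ and $\eta>0$. Summing (5.1) gives (i), and inserting the PL inequality gives (ii).

For (iii), use $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2$. Minimizing both sides over $y$ gives the PL inequality. Taking $x=x^\star$ and $y=x_k$ gives $\|x_k-x^\star\|^2\le2\Delta_k/\mu$. ∎

**Remark 5.2 (The constants).** For exact and Wolfe searches, these are the constants of [7, §7]. For Armijo search we obtain the stated rate $2\mu\eta=2\sigma(1-\sigma)\mu/\Lambda$ when $\omega\ge(1-\sigma)/\Lambda$. Since $g_k\to0$, Step 1 gives that rate for all large $k$ in any case.

Some condition on the first trial is necessary for that rate to hold at every step, since the argument in [7] omits the case in which this trial is accepted. Take $f=\frac12\|x\|^2$, $\sigma=\frac12$, $\bar\alpha_0=1$ and $\|x_0\|=R>1$. Then $T=0$ and $\Delta_1/\Delta_0=(1-1/R)^2$, which exceeds the factor $\frac12$ claimed there when $R$ is large.

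### 5.2. Local quadratic convergence

Since $\|d_{\rm AN}\|\ge1$, the direction must be rescaled before it can approximate a Newton step. Lemma 3.1 supplies the scale.

**Theorem 5.3 (Quadratic rate).** *Let $f$ be $C^3$ near a closed ball $U$ centered at $x^\star$, with $\nabla f(x^\star)=0$ and $\nabla^2f\succ0$ on $U$. Every $x\in U\setminus\{x^\star\}$ is admissible. As $r=\|x-x^\star\|\to0$,*
$$d_{\rm N}=O(r),\qquad\lambda^2p=d_{\rm N}+O(r^2).$$
*Moreover, $\|x+tp-x^\star\|=O(r^2)$ in each of the following cases:*

*(a) $t=(1+O(r))\lambda^2$;*

*(b) $t$ comes from an Armijo search with $\sigma<\frac12$, or a strong Wolfe search with $c_1<\frac12$, that tries $\lambda^2$ first;*

*(c) $t$ is an exact step and $x+tp\in U$.*

*Thus YAND with steps (a) or (b) converges quadratically from every point close enough to $x^\star$. Every exact-line-search sequence that converges to $x^\star$ does so quadratically.*

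*Proof.* **Step 1 (The direction).** On $U$ we have $H\succeq mI$ for some $m>0$. Hence $mr\le\|g\|=O(r)$ and $A\succeq mI$. So $x$ is admissible, $\lambda$ is comparable to $r$, and $A^{-1}a$ is bounded. By (3.1),
$$s:=\lambda^2p=d_{\rm N}+O(r^2).$$
The expansion $0=\nabla f(x^\star)=g+H(x^\star-x)+O(r^2)$ gives $d_{\rm N}=x^\star-x+O(r^2)$. Therefore, uniformly for $0\le\alpha\le2$,
$$x+\alpha s-x^\star=(1-\alpha)(x-x^\star)+O(r^2).$$
This settles case (a).

**Step 2 (The step).** For the same $\alpha$,
$$\nabla f(x+\alpha s)=g+\alpha Hs+O(r^2)=(1-\alpha)g+O(r^2).$$
Pairing with $p=s/\lambda^2=O(1/r)$ gives, for $\varphi(t)=f(x+tp)$,
$$\varphi'(\alpha\lambda^2)=\alpha-1+O(r).\tag{5.2}$$
In particular $\varphi'(\lambda^2)=O(r)$, and integration gives $\varphi(\lambda^2)-\varphi(0)=-(\frac12+O(r))\lambda^2$. So in case (b) the trial $\lambda^2$ is accepted for small $r$.

In case (c), $\varphi'$ is increasing on $[0,t]$ and $\varphi'(t)=0$. Since $\varphi'(2\lambda^2)>0$ for small $r$, we have $t<2\lambda^2$, and (5.2) gives $t/\lambda^2=1+O(r)$. Both cases thus reduce to (a). ∎

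**Remark 5.4 (Other scalings).** Suppose that $d$ is any multiple of $p$ with $d=d_{\rm N}+O(r^2)$. Pairing with $g$ gives $d=(1+O(r))\lambda^2p$. Case (a) therefore contains [7, Theorem 7.16], which assumes such a direction and step sizes $1+O(r)$. By (5.2), the unit step along any such $d$ also passes the tests in (b). Case (c) verifies the step-size hypothesis for exact line search, which [7, Remark 7.17] leaves as an assumption.

## 6. Affine-scaling models

**Theorem 6.1 (Affine invariance).** *Let $f(x)=\psi(Bx+q)$, where $\psi$ is $C^3$ and $B$ is invertible, and put $y=Bx+q$. Then $x$ is admissible for $f$ if and only if $y$ is admissible for $\psi$. In that case $Bp^f(x)=p^\psi(y)$, and*
$$f\bigl(x+tp^f(x)\bigr)=\psi\bigl(y+tp^\psi(y)\bigr)\qquad\text{for all }t.\tag{6.1}$$
*Consequently, the two problems have the same exact steps $t$, and the same steps pass the Armijo and strong Wolfe tests. Any rule that selects $t$ from the line function, run on both problems with $y_0=Bx_0+q$, gives $y_k=Bx_k+q$ as long as the iterates are admissible.*

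*Proof.* For $j=1,2,3$, the chain rule gives
$$D^jf(x)[w_1,\dots,w_j]=D^j\psi(y)[Bw_1,\dots,Bw_j].$$
So the two gradients vanish together. When they do not vanish, $B$ maps one tangent space onto the other, and in corresponding bases the forms $D^2f$ and $D^3f[\cdot,\cdot,v]$ have the same matrices as $D^2\psi$ and $D^3\psi[\cdot,\cdot,Bv]$. This proves the claim about admissibility.

The trace defining $a$ can be computed from these matrices in any basis, because $(P^\top AP)^{-1}P^\top C_vP$ is similar to $A^{-1}C_v$. Hence $\langle a^f,v\rangle=\langle a^\psi,Bv\rangle$, and $Bp^f(x)$ solves (2.2) for $\psi$. By uniqueness it equals $p^\psi(y)$. This gives (6.1), and the statement about iterates follows by induction. ∎

Since $f(x_k)=\psi(y_k)$, every convergence estimate for $\psi$ transfers to $f$ with the same constants, when distances and gradients are measured in the $y$-variables. Neither the condition number of $B$ nor the sign of $\det B$ enters. This gives the invariance and rate-transfer results of [7, §9]. As noted in [8], backtracking searches must start from the same trial value of $t$ to produce corresponding iterates.

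## 7. Conclusion

The system (2.2) is the only property of the affine normal that these results require. Its first equation gives descent and, with the bound (4.1), the global rates. Its second equation produces the cancellation in (2.3) and the comparison (3.1) with Newton's step. Both equations are preserved by the chain rule, which gives affine invariance.
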